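# Codimension and the Size of Robust Decision Boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust classifier must separate tubular neighborhoods of the class manifolds. We ask how many linear regions a ReLU network needs to do this for two smooth $k$-manifolds in $\mathbb R^d$, when the radius of the tubes is within $\tau$ of the largest possible. The answer depends on the codimension. Up to logarithmic factors, the worst case is $\tau^{-k/2}$ in codimension one and $\tau^{-\min\{k,\,d/2-1\}}$ in codimension at least $(k+3)/2$, with one exception. For curves in $\mathbb R^3$ it is $\tau^{-3/4}$, attained by a double helix. In the remaining codimensions we locate the exponent in an interval of length less than $1/2$. The proofs express the number of regions through the volume in which slightly larger tubes overlap, and then limit how closely two tubes can touch.

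**keywords:** adversarial examples, codimension, linear regions, tubular neighborhoods

## 1 Introduction

Khoury and Hadfield-Menell (2018) model each class of a dataset as a manifold, and call a classifier robust if it is correct on a tube around each manifold. The largest achievable radius is the reach of the *decision axis*, the set of points equidistant from the classes. Their main theme is that codimension makes robustness hard. They also prove that robustness can require large models. To come within $\tau$ of the reach for two concentric $k$-spheres in $\mathbb R^{k+1}$, a ReLU network needs $\Omega(\tau^{-k/2})$ linear regions.

That example has codimension one, so it leaves open how codimension affects the size of a robust model. The exponent might stay at $k/2$, since $\tau^{-k/2}$ flat pieces approximate the data to accuracy $\tau$. It might instead be $(d-1)/2$, since the decision boundary is a hypersurface. We show that both guesses are wrong in every codimension greater than one.

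We make three contributions. First, for each pair of manifolds satisfying a curvature condition, we determine the number of regions up to logarithmic factors. The cost of stopping short of the reach is given by the volume in which the tubes overlap just beyond it. Second, we prove that tubes around manifolds of codimension at least two have a bounded order of contact. Third, we compute the worst-case exponent for all curves, for hypersurfaces, and whenever the codimension is at least $(k+3)/2$. Codimension can square the number of regions, but its effect saturates at $d=2k+2$. The first exponents are shown below, with intervals marking the cases that we do not settle.

| codimension | 1 | 2 | 3 | 4 | $\ge5$ |
|---|---|---|---|---|---|
| $k=1$ | $1/2$ | $3/4$ | $1$ | $1$ | $1$ |
| $k=2$ | $1$ | $[5/4,\,4/3]$ | $3/2$ | $2$ | $2$ |
| $k=3$ | $3/2$ | $[7/4,\,27/14]$ | $2$ | $5/2$ | $3$ |

## 2 Related Work

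### 2.1 Robustness and Model Size

The closest result is the lower bound for concentric spheres above (Khoury and Hadfield-Menell, 2018, Theorem 7). Li et al. (2022) count parameters instead of regions. They give an upper bound of $\tilde O(\tau^{-d})$ for arbitrary separated sets, and upper and lower bounds exponential in $k$ for data on a manifold. Haldar et al. (2024) study the effect of codimension on the vulnerability of trained networks. We know of no earlier sharp bound on the number of regions in codimension greater than one.

Fan et al. (2023) and Gaines and Bi (2026) study how many simplices and faces the linear regions have. We need such a bound for all weights and depths, and prove one in Lemma 3.

### 2.2 Polyhedral Approximation and Tubes

The exponent $(d-1)/2$ is classical for approximating convex bodies (Dudley, 1974; Arya et al., 2019). Lower bounds that limit the size of a convex piece near a saddle appear in Chazelle (1984) and Atariah et al. (2015). Our lower bound combines that idea with the Macbeath regions of convex approximation. Mirebeau (2011) studies the separation of two sets by small meshes.

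Two of our examples are known from other problems. Orthogonal spheres are Lenz's configuration for unit distances (Erdős, 1960). The double helix of slope one is the critical case in the packing of twisted ropes (Stasiak and Maddocks, 2000; O'Hara, 2011). Section 7 adapts two tools for isoparametric hypersurfaces, the identity of Cartan (1938) and the symmetry of focal points of Münzner (1980), to two hypersurfaces that agree only to finite order.

## 3 The Geometry of Contact

Let $\mathcal M_1,\mathcal M_2\subset\mathbb R^d$ be disjoint compact $C^\infty$ $k$-manifolds without boundary, with $1\le k<d$. Write $\delta_i$ for the Euclidean distance to $\mathcal M_i$, and $\mathcal M_i^\epsilon=\{\delta_i\le\epsilon\}$. We scale the distance between the manifolds to $2$, so that the decision axis $\{\delta_1=\delta_2\}$ has reach $1$. Throughout,
$$p=d-k-1,\qquad n=d-1=k+p.$$
The parameter $\tau>0$ is small. Constants may depend on $d$ and on the manifolds, and a tilde on $O,\Omega,\Theta$ hides powers of $\log(1/\tau)$.

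We consider fully connected ReLU networks $f:\mathbb R^d\to\mathbb R$ of any width and depth. The *sign vector* of a point lists the signs of all hidden preactivations. A *linear region* is the set of points with a given sign vector, provided that it has nonempty interior. These are the convex regions of Raghu et al. (2017), also called activation regions.

Let $N(\tau)$ be the least number of linear regions of a network that is positive on $\mathcal M_1^{1-\tau}$ and negative on $\mathcal M_2^{1-\tau}$. Define
$$\alpha(k,d)=\sup_{\mathcal M_1,\mathcal M_2}\ \limsup_{\tau\to0}\frac{\log N(\tau)}{\log(1/\tau)}.$$

**Theorem 1.**

1. *$\alpha(k,k+1)=k/2$.*
2. *$\alpha(1,3)=3/4$.*
3. *If $d-k\ge(k+3)/2$ and $(k,d)\ne(1,3)$, then $\alpha(k,d)=\min\{k,\ d/2-1\}$.*
4. *In all other cases,*
$$\frac d2-1\ \le\ \alpha(k,d)\ \le\ \frac{d-1}2-\frac1{2k\lfloor (d-1)/2\rfloor+2}.$$
*In codimension two the lower bound improves to $d/2-3/4$.*

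*In cases 1–3, every pair satisfies $N(\tau)=\tilde O(\tau^{-\alpha})$ and some pair satisfies $N(\tau)=\tilde\Omega(\tau^{-\alpha})$.*

The proof occupies Sections 4–7. It is organized around the overlap of the tubes beyond the reach:
$$V(t)=\operatorname{vol}\big(\mathcal M_1^{1+t}\cap\mathcal M_2^{1+t}\big),\qquad \Phi(\tau)=\sup_{\tau\le t\le1}t^{-(d+1)/2}\,V(t).$$

A *contact point* is a point of $\mathcal M_1^1\cap\mathcal M_2^1$, that is, the midpoint of a closest pair. Choose coordinates $(y,z)\in\mathbb R^n\times\mathbb R$ in which that pair is $e_d\in\mathcal M_1$ and $-e_d\in\mathcal M_2$. For a normal vector $\nu$ of $\mathcal M_1$, let $S_\nu$ be the shape operator, given by $\langle S_\nu\xi,\xi\rangle=\langle\mathrm{II}(\xi,\xi),\nu\rangle$.

Since $\mathcal M_1$ avoids the open ball of radius $2$ about $-e_d$, the origin has a unique nearest point on $\mathcal M_1$, and the eigenvalues of $S_{-e_d}$ there are at most $1/2$. Hence the normal exponential map is a local diffeomorphism, and $\delta_1$ is smooth near the origin. The same holds for $\delta_2$. The boundaries $\{\delta_i=1\}$ are therefore smooth graphs $z=\phi_i(y)$ with $\phi_i(0)=0$ and $\nabla\phi_i(0)=0$. The *gap* $G=\phi_1-\phi_2$ is nonnegative.

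A *chart* is a box $K=Y\times[-\rho,\rho]$ with $Y=[-\rho,\rho]^n$. We take $\rho$ so small that the description above holds on $2K$, that $|\phi_i|\le\rho/2$, and that
$$1-\delta_1=\theta_1\,(z-\phi_1(y)),\qquad 1-\delta_2=\theta_2\,(\phi_2(y)-z),\qquad \theta_i=\theta_i(y,z)\in[\tfrac12,1].\tag{1}$$
Let $E(\tau)=\{y\in Y:G(y)\le\tau\}$. By (1), the part of $\mathcal M_1^{1+\tau}\cap\mathcal M_2^{1+\tau}$ in $K$ projects into $E(4\tau)$, and
$$\operatorname{vol}\big(K\cap\mathcal M_1^{1+\tau}\cap\mathcal M_2^{1+\tau}\big)\le4\tau\,|E(4\tau)|.\tag{2}$$
If a chart is chosen at every contact point, then by compactness finitely many of them cover the overlap for all small $\tau$. Also, $G\ge0$ implies $|\nabla G|^2=O(G)$ on $Y$, so
$$G(y+v)=O\big(G(y)+|v|^2\big)\qquad(y,\ y+v\in Y).\tag{3}$$

We will need the curvature of a tube. Write $(y,\phi_1(y))=a+\nu$, where $a$ is the nearest point of $\mathcal M_1$. This identifies $Y$ smoothly with a piece of the unit normal bundle. Let $L_i(y)$ be the shape operator of the graph of $\phi_i$ for the upward normal, so that $L_i(0)=\nabla^2\phi_i(0)$. By the standard formula for tubes, $L_1$ has the eigenvalue $1$ with multiplicity exactly $p$. Its other eigenvalues are $-\kappa/(1-\kappa)$, where $\kappa$ runs over the eigenvalues of $S_\nu$. Thus
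$$\det\big(I-tL_1(y)\big)=(1-t)^p\,\frac{\det\big(I-(1-t)S_\nu\big)}{\det(I-S_\nu)}.\tag{4}$$
The same statements hold for $-L_2$ and $\mathcal M_2$. In particular, $W_1=\ker(I-L_1(0))$ and $W_2=\ker(I+L_2(0))$ have dimension $p$.

We call the contact point *curved* if $\nabla^2\phi_1(0)$ is invertible, or equivalently if $S_{-e_d}$ is invertible.

## 4 Small Overlap Gives Small Models

**Theorem 2.** *$N(\tau)=O\big(\Phi(\tau)\log^{d+1}(1/\tau)\big)$.*

*Proof.* We subdivide space until the tubes are linearly separable near each cell, and then join the separators into a network.

Let $w=\delta_1^2+\delta_2^2-2$. If $a\in\mathcal M_1$ and $b\in\mathcal M_2$ are nearest to $x$, and $m$ is their midpoint, then
$$w(x)=2|x-m|^2+\tfrac12\big(|a-b|^2-4\big),\tag{5}$$
and both terms are nonnegative. After a translation, both unit tubes lie in a cube $Q_0=[0,R]^d$. For a dyadic subcube $Q$ with center $c$ and side $s$, put $U_Q=\{x:\|x-c\|_1<ds\}$. Starting from $Q_0$, split $Q$ into its $2^d$ children whenever
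$$\inf_{U_Q}w+\tau<t,\qquad\text{where } t=2d^2s^2.$$
This forces $t>\tau$, so the resulting tree has $O(\log(1/\tau))$ levels.

Suppose that $Q$ is split and $t\le1$. By (5), some pair $a,b$ has $|a-b|^2\le4+2t$ and has its midpoint $m$ within $O(s)$ of $Q$. Every point $m+v$ with $|v|\le s$ and $|\langle v,a-b\rangle|\le s^2$ has squared distance at most $1+t/2+2s^2\le1+t$ from both $a$ and $b$. These points fill a volume $\Omega(s^{d+1})$, and each point arises from $O(1)$ cubes of side $s$. So $O(t^{-(d+1)/2}V(t))$ cubes of this side are split. Only $O(1)$ cubes have $t>1$. Hence the tree has $O(\Phi(\tau)\log(1/\tau))$ nodes.

Now let $Q$ be a leaf. On $U_Q$ we have
$$1-\delta_1^2+|x-c|^2-\tau/2\ \le\ \delta_2^2-1-|x-c|^2+\tau/2.$$
The left side is a maximum of affine functions and the right side is a minimum of affine functions. So an affine function lies between them on $U_Q$. Multiplying it by $2/\tau$ gives an affine $h_Q$ with $h_Q\ge1$ on $U_Q\cap\mathcal M_1^{1-\tau}$ and $h_Q\le-1$ on $U_Q\cap\mathcal M_2^{1-\tau}$.

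It remains to build a network in which the units for distant cubes do not cut each other's regions. The first layer clamps the input to $Q_0$ by $(x_i)_+-(x_i-R)_+$. This multiplies the number of sign vectors by at most $5^d$, so we may assume $x\in Q_0$. Define
$$\chi_Q=\big(1-\|x-c\|_1/(ds)\big)_+.$$
Then $\chi_Q\ge1/2$ on $Q$. If $P$ is the parent of $Q$, then $\chi_P>1/4$ on $U_Q$. For a large number $A$, the *gate* $g_Q=A(1/4-\chi_P)_+$ vanishes on $U_Q$ and equals $A/4$ outside $U_P$. The root has gate $0$. For affine $\ell$ write
$$[\ell]=g_Q+(\ell-g_Q)_+=\max\{\ell,g_Q\}.$$
This is at least $\ell_+$, with equality on $U_Q$. The network can therefore compute $\chi_Q$ from $\chi_P$ and $x$ as
$$\chi_Q=\Big(1-\frac1{ds}\sum_i\big([x_i-c_i]+[c_i-x_i]\big)\Big)_+.$$
At each leaf it also computes $f_Q=(\chi_Q-[-h_Q])_+$. This is at least $1/2$ on $Q\cap\mathcal M_1^{1-\tau}$ and vanishes on $\mathcal M_2^{1-\tau}$. So $f=\sum_Qf_Q-1/4$ has the required signs. Copying the output of a unit to later layers creates no new sign vectors.

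Each cube $Q$ uses $O(1)$ units. By the closed form of $\chi_P$, their signs are determined by the signs of $O(1)$ affine functions of $x$. For $A$ large, these units have constant signs on $Q_0\setminus U_P$.

Assign each $x\in Q_0$ to a smallest cube $P$ of the tree with $x\in U_P$. If also $x\in U_{P'}$, then $P'$ is at least as large as $P$ and $U_{P'}$ meets $U_P$. There are $O(1)$ such cubes per level. Thus the sign vectors of the points assigned to $P$ are determined by $O(\log(1/\tau))$ affine functions, and there are $O(\log^d(1/\tau))$ of them. Summing over $P$ proves the theorem. ∎

## 5 A Matching Lower Bound

Between concentric spheres, every facet of a robust decision boundary has small diameter. In higher codimension the decision axis can be a saddle, and facets can be very long. We therefore first cut the regions into simplices.

**Lemma 3.** *Let $f$ be a ReLU network with $N$ linear regions, and let $K$ be a cube. Then $K$ has a triangulation with $O(N\log^d(2N))$ simplices, on each of which $f$ is affine. The constant depends only on $d$.*

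*Proof.* Process the units in order, starting from $K$. Each preactivation is continuous and is affine on the current cells, so it splits each cell by a hyperplane or leaves it whole. The cells always form a polyhedral complex, meeting face to face (Grigsby and Lindsey, 2022). There are at most $N$ final cells, and they are the leaves of a binary tree of splits.

Join two final cells if they share a facet. That facet lies in the hyperplane of their lowest common ancestor, so a cell has at most one neighbor for each of its ancestors. Direct each edge away from the side of that ancestor with fewer leaves, breaking ties arbitrarily. A leaf is on this side at no more than $\log_2N$ ancestors. Add the facets of $K$ as further nodes, each receiving an edge from the cells that have a facet in it. All out-degrees are at most $\Delta=\log_2N+2d$.

The barycentric subdivision has one $d$-simplex for each flag of faces $F_d\supset\dots\supset F_0$. Given a flag, we construct nodes $R_0,\dots,R_d$ such that, for every $i$:

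- $F_{d-i}=R_0\cap\dots\cap R_i$;
- some cell among $R_0,\dots,R_i$, called the source, reaches all the others by directed paths within this set.

Start with $R_0=F_d$. If $R$ is the current source, then $F_{d-i}$ is a face of $R$. So some facet of $R$ contains $F_{d-i-1}$ but not $F_{d-i}$. Let $R_{i+1}$ be the node across this facet. Then $R_{i+1}\cap F_{d-i}=F_{d-i-1}$. If the new edge points away from $R$, keep the source. Otherwise make $R_{i+1}$ the source.

The sequence determines the flag. There are at most $N$ choices for the final source, $O(\Delta^d)$ choices for the other nodes, and $(d+1)!$ orders. ∎

**Theorem 4.** *In every sufficiently small chart at a curved contact point,*
$$N(\tau)=\Omega\big(\tau^{-n/2}\,|E(4\tau)|\,/\log^{2d}(1/\tau)\big).$$

*Proof.* Take an optimal network $f$ and triangulate $K$ by Lemma 3. After adding a small constant, $f$ is nonzero at every vertex and still has the required signs. Its zero set in $K$ is then a union of $O(N(\tau)\log^d(1/\tau))$ simplices of dimension $n$. Here we used that $N(\tau)$ is polynomial in $1/\tau$, by Theorem 2.

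By (1), this zero set meets every vertical segment of $K$ and lies between $\phi_2-2\tau$ and $\phi_1+2\tau$. Ignore the simplices whose projection has measure zero. Each remaining one is the graph of an affine function $\lambda$ over a simplex $\sigma\subset Y$, and $\psi=\phi_1-\lambda$ satisfies
$$|\psi|\le G+2\tau\quad\text{on }\sigma.\tag{6}$$
It suffices to prove $|\sigma\cap E(4\tau)|=O(\tau^{n/2}\log^d(1/\tau))$.

The points of $\sigma$ with a barycentric coordinate below $\tau^{n/2}$ have measure $O(\tau^{n/2})$. Cover the rest by $O(\log^d(1/\tau))$ convex pieces $P\subset\sigma$, on each of which every barycentric coordinate stays in an interval $[\beta,2\beta]$. Then $y+(P-P)\subset\sigma$ for all $y\in P$. We may assume that $P$ has positive measure. By John's theorem there are an orthonormal basis $u_1,\dots,u_n$ and lengths $\ell_i$ such that $\ell_iu_i\in P-P$ and $P$ has width $O(\ell_i)$ in the direction $u_i$.

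Put $t_i=\min\{\ell_i,\sqrt\tau\}$, and let $y\in P\cap E(4\tau)$. By (3) and (6), $\psi=O(\tau)$ at both $y$ and $y+t_iu_i$. Since $\nabla^2\psi=\nabla^2\phi_1$ is bounded,
$$|\partial_{u_i}\psi(y)|=O(\tau/t_i).\tag{7}$$

Let $T=\{i:\ell_i<\sqrt\tau\}$ and $H=\nabla^2\phi_1(0)$. Since $H$ is invertible, the vectors $u_i$ with $i\in T$ can be completed to a basis by vectors $Hu_j$, where $j$ runs over a set $J$ of size $n-|T|$. By compactness of the orthogonal group, $J$ can be chosen so that the determinant of this basis is bounded away from zero in terms of $H$ alone. Therefore, if the chart is small enough, the map
$$\Psi(y)=\Big(\big(\langle y,u_i\rangle\big)_{i\in T},\ \big(\partial_{u_j}\psi(y)\big)_{j\in J}\Big)$$
satisfies $|\Psi(y)-\Psi(y')|\ge c|y-y'|$ on $Y$. Neither $c>0$ nor the size of the chart depends on $f$ or $\tau$. By (7), the measure of $P\cap E(4\tau)$ is at most a constant times
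$$\prod_{i\in T}t_i\prod_{j\in J}\frac\tau{t_j}=\tau^{n/2}\prod_{i\in T}\frac{t_i}{\sqrt\tau}\prod_{j\in J}\frac{\sqrt\tau}{t_j}\le\tau^{n/2}.$$
The last step holds because $\sqrt\tau/t_j\ge1$, with equality for $j\notin T$. ∎

**Corollary 5.** *If every contact point is curved, then $N(\tau)=\tilde\Theta(\Phi(\tau))$. For an arbitrary pair and $0\le\gamma\le n/2$, the following hold.*

1. *If every contact point has a chart with $|E(\tau)|=\tilde O(\tau^\gamma)$, then $N(\tau)=\tilde O(\tau^{\gamma-n/2})$.*
2. *If $|E(\tau)|=\Omega(\tau^\gamma)$ in all small charts at some curved contact point, then $N(\tau)=\tilde\Omega(\tau^{\gamma-n/2})$.*

*Proof.* Cover the overlap by finitely many charts, and combine (2) with Theorems 2 and 4. For the first assertion, also use $N(\tau)\ge N(t)$ for $t\ge\tau$. ∎

The size of a robust model thus depends on how often the gap is small. The rest of the paper studies the gap.

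## 6 Codimension Lets Tubes Touch More

### 6.1 Orthogonal Spheres

Suppose that the contact points contain an $m$-dimensional submanifold through a curved contact point. By (3), $E(\tau)$ contains a neighborhood of radius $\Omega(\sqrt\tau)$ of a piece of its projection. So $|E(\tau)|=\Omega(\tau^{(n-m)/2})$, and
$$N(\tau)=\tilde\Omega(\tau^{-m/2}).\tag{8}$$
Concentric spheres in $\mathbb R^{k+1}$ have $m=k$. When $d\ge2k+2$, place two $k$-spheres of radius $\sqrt2$, centered at the origin, in orthogonal subspaces. Now *every* pair of points is a closest pair. All contact points are curved and $m=2k$, so the exponent doubles.

### 6.2 Intermediate Codimensions

**Theorem 6.** *For $k+2\le d\le2k+2$, some pair has $N(\tau)=\tilde\Omega(\tau^{-(d/2-1)})$. For $d=k+2$, some pair has $N(\tau)=\tilde\Omega(\tau^{-(d/2-3/4)})$.*

*Proof.* Write $\mathbb R^d=\mathbb R^p\times\mathbb R^p\times\mathbb R^{d-2p}$. Let $\mathcal M_1$ be the ellipsoid $\{(u,0,x):|u|^2+|x|^2/2=2\}$, which has dimension $k$. Let $\mathcal M_2$ bound a small smooth $(k+1)$-dimensional body inside $\{(0,v,x'):|v|^2\ge2+|x'|^2\}$, chosen to agree with the boundary of that set near a point with $x'=0$. The squared distance between points of the two manifolds is
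$$|u|^2+|v|^2+|x-x'|^2\ \ge\ 4+\tfrac12|x-2x'|^2.$$
On the chosen patch, equality holds when $x=2x'$. The midpoints of these pairs form a manifold of dimension $2(p-1)+(d-2p)=d-2$. At $x'=0$ the contact is curved: the direction $(-u,v,0)$ has a nonzero component along the normal of the ellipsoid within its own subspace. Now apply (8).

For the second claim, first let $k=1$. Take a smooth simple closed curve $\Gamma\subset[1,2]\times[-\frac12,\frac12]$ that contains $\{1\}\times[-\frac14,\frac14]$. Define $\mathcal M_1$ and $\mathcal M_2$ by the upper and lower signs in
$$\{(\pm r\cos s,\ \pm r\sin s,\ s):(r,s)\in\Gamma\}.$$
Near the origin this is a double helix. With $u=s-s'\in[-1,1]$, squared distances between the curves are
$$r^2+r'^2+2rr'\cos u+u^2\ \ge\ 2+2\cos u+u^2\ \ge\ 4.$$
So the origin is a contact point. It is curved, because the helix bends toward its axis.

The point $(-h\sin s,\ h\cos s,\ s)$ has squared distance
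$$1+2h^2-2h\sin h\ \le\ 1+h^4/3$$
from the first helix at parameter $s+h$, and also from the second at parameter $s-h$. Hence the strip given by $|h|\le\tau^{1/4}$ and $|s|$ less than a small constant lies in the overlap. This strip is tangent to both tubes at the origin, so its projection has area $\Omega(\tau^{1/4})$. Thus $|E(4\tau)|=\Omega(\tau^{1/4})$.

For $k\ge2$, revolve this example by taking preimages under $(u,x_2,x_3)\mapsto(|u|-5,x_2,x_3)$, where $u\in\mathbb R^k$. The distance functions pull back, so again $|E(4\tau)|=\Omega(\tau^{1/4})$. The shape operator gains $k-1$ eigenvalues equal to $1/6$, so the contact remains curved. Corollary 5 gives the exponent $n/2-1/4=d/2-3/4$. ∎

## 7 Tubes Cannot Touch Too Much

We use the one-dimensional sublevel estimate: if $|g^{(m)}|\ge c$ on an interval, then $|\{|g|\le\tau\}|\le C_m(\tau/c)^{1/m}$ (see Carbery, Christ and Wright, 1999). Applied on parallel lines in a small chart, it gives
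$$\nabla^mG(0)\ne0\quad\Longrightarrow\quad|E(\tau)|=O(\tau^{1/m}).\tag{9}$$

### 7.1 Contact Has Bounded Order

Suppose that the two tubes shared a piece of hypersurface. Its constant focal distances would be symmetric about both $1$ and $-1$, so there would be infinitely many of them. The next proof runs this argument to finite order.

**Theorem 7.** *If $d-k\ge2$, then at every contact point some derivative of $G$ of order at most $2k\lfloor n/2\rfloor+2$ is nonzero.*

*Proof.* Put $m=2k\lfloor n/2\rfloor+1$, and suppose that $G=O(|y|^{m+2})$. Then $L_1-L_2=O(|y|^m)$. For real $t$, let $\omega(t)$ be the order of vanishing of $\det(I-tL_1(y))$ at $y=0$, capped at $m$. Using $L_2$ gives the same number, so $\omega(1)=\omega(-1)=m$. We claim that
$$\omega(2-t)\ge\omega(t)-2k,\qquad\omega(-2-t)\ge\omega(t)-2k.\tag{10}$$

For the first inequality we may assume $t\ne1$. Choose local coordinates $u$ on $\mathcal M_1$ and a smooth orthonormal frame of its normal bundle. Unit normals become pairs $(u,\nu)$ with $\nu\in\mathbb S^p$, and $y=0$ becomes $(0,\nu_0)$. By (4), the function
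$$q(u,\nu)=\det\big(I-(1-t)S_\nu\big)$$
vanishes to order at least $\omega(t)$ at $(0,\nu_0)$. It is a polynomial of degree at most $k$ in $\nu$.

If $|\beta|<\omega(t)-2k$, then $\partial_u^\beta q(0,\cdot)$ vanishes to order greater than $2k$ at $\nu_0$. On each great circle through $\nu_0$ it is a trigonometric polynomial of degree at most $k$, so it vanishes identically there. Since $p\ge1$, these circles cover $\mathbb S^p$. Hence $q(u,-\nu)$ vanishes to order at least $\omega(t)-2k$ at $(0,\nu_0)$. Replacing $\nu$ by $-\nu$ has the same effect as replacing $t$ by $2-t$, which proves the first inequality. The second follows in the same way from $\mathcal M_2$.

By (10) and induction, $\omega(\pm(2j+1))\ge m-2kj\ge1$ for $0\le j\le\lfloor n/2\rfloor$. So the polynomial $\det(I-tL_1(0))$ has more than $n$ roots. This is impossible, since it has degree at most $n$ and constant term $1$. ∎

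For curves in $\mathbb R^3$ the order is at most $4$, so the double helix is extremal.

### 7.2 A Sharp Bound in Higher Codimension

Fourth-order contact along a hypersurface of $Y$ is what makes the double helix expensive. We show that this cannot happen when $p\ge2$ and $k<2p$.

**Lemma 8.** *Suppose that $k<2p$ and $\nabla^2G(0)=0$. Then $\nabla^3G(0)=0$, and the derivative of $y\mapsto\nabla^3G(y)$ at $0$ has rank at least $p$.*

*Proof.* The first claim follows from $G\ge0$. So $\phi_1$ and $\phi_2$ have the same Hessian $H$ and the same third derivative $C$ at $0$. The spaces $W_1$ and $W_2$ are the eigenspaces of $H$ for $1$ and $-1$, so they are orthogonal. Fix $\xi\in W_1$ and $\eta\in W_2$, and let $\mu(\xi,\eta)\in\mathbb R^n$ represent the linear form $C(\xi,\eta,\cdot)$.

By the formula for the shape operator of a graph, the symmetric matrix
$$M=\sqrt{1+|\nabla\phi_1|^2}\,\big(I+\nabla\phi_1\nabla\phi_1^{\mathsf T}\big)-\nabla^2\phi_1$$
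has the same kernel as $I-L_1$. This kernel has constant dimension $p$. So there is a smooth vector $\xi(t)=\xi+t\xi_1+t^2\xi_2+O(t^3)$ with $M(t\eta)\xi(t)=0$. Since $\nabla\phi_1(t\eta)=-t\eta+O(t^2)$,
$$M(t\eta)=(I-H)-t\,C(\eta,\cdot,\cdot)+t^2\Big(\tfrac12|\eta|^2I+\eta\eta^{\mathsf T}-\tfrac12\nabla^4\phi_1(0)(\eta,\eta,\cdot,\cdot)\Big)+O(t^3).$$
The coefficient of $t$ in $M(t\eta)\xi(t)$ gives $\mu=(I-H)\xi_1$, so $\mu\perp W_1$. The coefficient of $t^2$, paired with $\xi$, gives
$$\nabla^4\phi_1(0)(\xi,\xi,\eta,\eta)=|\xi|^2|\eta|^2-2\langle\mu,\xi_1\rangle.$$
Now repeat the argument for $-\phi_2$, exchanging the roles of $\xi$ and $\eta$. We get $\mu\perp W_2$, and adding the two identities gives
$$\mu(\xi,\eta)=0\quad\Longrightarrow\quad\nabla^4G(0)(\xi,\xi,\eta,\eta)=2|\xi|^2|\eta|^2.\tag{11}$$

The values of $\mu$ lie in $(W_1\oplus W_2)^\perp$, which has dimension $k-p<p$. So for every nonzero $\xi\in W_1$ there is a nonzero $\eta\in W_2$ with $\mu(\xi,\eta)=0$. By (11), the map $\xi\mapsto\nabla^4G(0)(\xi,\cdot,\cdot,\cdot)$ is injective on $W_1$. ∎

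**Theorem 9.** *In every sufficiently small chart, the following hold.*

1. *If $p>k$, then $|E(\tau)|=O(\tau^{(p-k)/2})$.*
2. *If $p\ge2$ and $k<2p$, then $|E(\tau)|=O(\sqrt\tau\log(1/\tau))$.*

*Proof.* For the first part, $W_1\cap W_2$ has dimension at least $2p-n=p-k$, and $\nabla^2G(0)=2I$ on it. So $G$ is uniformly convex on every slice of $Y$ parallel to this subspace. Each slice meets $E(\tau)$ in a set of diameter $O(\sqrt\tau)$, and the bound follows by integration.

For the second part, we may assume $\nabla^2G(0)=0$, by (9). Let $\varrho(y)=\max_{|v|=1}\partial_v^3G(y)$. This is a norm of $\nabla^3G(y)$, so it is Lipschitz and vanishes at $0$. By Lemma 8, two components of $\nabla^3G$ have independent gradients at $0$. Hence
$$|\{y\in2Y:\varrho(y)\le r\}|=O(r^2).\tag{12}$$
In particular, for any constant $C_0$, the points with $\varrho\le C_0\tau^{1/4}$ have measure $O(\sqrt\tau)$. It remains to prove the same bound for
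$$E_r=\{y\in E(\tau):r\le\varrho(y)\le2r\},\qquad r\ge C_0\tau^{1/4},$$
since $O(\log(1/\tau))$ such sets cover the rest of $E(\tau)$.

As in Fefferman and Phong (1978), nonnegativity forces a large second derivative wherever the third is large. Let $y\in E_r$, choose a unit vector $v$ with $\partial_v^3G(y)\ge r$, and put $g(t)=G(y+tv)$. If $B$ bounds the fourth derivatives, then for $t>0$,
$$0\le2g(t)+g(-2t)\le3\tau+3t^2g''(0)-rt^3+Bt^4.$$
Take $t=cr$, with the constant $c$ so small that $Bc\le1/2$ and the segment stays in $2Y$. For $C_0$ large we obtain $g''(0)=\Omega(r^2)$.

For a small constant $c'$, we have $\varrho\le3r$ on the ball of radius $c'r$ about $y$, and therefore $\partial_v^2G=\Omega(r^2)$ throughout it. By the sublevel estimate on lines parallel to $v$, this ball meets $E(\tau)$ in measure $O(r^{n-1}\cdot\sqrt\tau/r)$.

Choose a maximal $c'r$-separated subset of $E_r$. The balls of radius $c'r/2$ about its points have disjoint interiors and lie in $\{\varrho\le3r\}$, so by (12) there are $O(r^{2-n})$ of them. The balls of radius $c'r$ cover $E_r$. Hence $|E_r|=O(\sqrt\tau)$. ∎

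*Proof of Theorem 1.* The lower bounds were proved in Section 6. For the upper bounds we apply Corollary 5, which gives the exponent $n/2-\gamma$.

In case 1 take $\gamma=0$. In cases 2 and 4, Theorem 7 and (9) allow $\gamma=1/(2k\lfloor n/2\rfloor+2)$, which is $1/4$ for $(k,d)=(1,3)$.

The hypothesis of case 3 says that $k<2p$ and $p\ge2$. If $d\ge2k+2$, then $p>k$, and Theorem 9 gives the exponent $n/2-(p-k)/2=k$. Otherwise it gives $n/2-1/2=d/2-1$. ∎

## 8 Conclusion

The number of linear regions needed for nearly optimal robustness is governed by how the tubes around the classes touch. Padding the data with zero coordinates never increases this number, because a network can ignore them. Codimension matters because it lets each point of one class be closest to many points of the other. This can double the exponent, and no more.

We have not determined $\alpha(k,d)$ for $2\le d-k<(k+3)/2$. There the map $\mu$ in Lemma 8 need not vanish on any pair of nonzero vectors, and our fourth-order argument does not apply. The first open case is that of two surfaces in $\mathbb R^4$, where the exponent lies between $5/4$ and $4/3$.
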